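\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{enumerate}
\usepackage[margin=2.3cm]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\crit}{crit}
\DeclareMathOperator{\Arg}{Arg}

\newtheorem{hyp}{}
\renewcommand{\thehyp}{(A\arabic{hyp})}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\title{The cost of ignoring seasonality in a hidden Markov model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hidden Markov models are often fitted to data with a seasonal cycle that the model leaves out. Additional states then absorb the cycle, and information criteria select too many states. We determine the size of both effects. The data come from a finite-state seasonal hidden Markov model with frequency $\alpha$, positive transition probabilities and a smooth, non-trivial dependence on the season. Let $\Delta_N$ be the distance from $\alpha$ to the fractions with denominator at most $N$. We show that the smallest Kullback--Leibler divergence per observation achieved by a homogeneous model with $N$ states is $N^{-2}+(\Delta_N/N)^{1/2}$, up to constant factors in this quantity and in $N$. This holds if $\alpha$ is irrational, or if $N$ is below a fixed fraction of the period. The rate is $N^{-3/2}$ for badly approximable $\alpha$, and $N^{-2}+(NT)^{-1/2}$ for $\alpha=1/T$. When the emission laws are fitted in a family of finite bracketing dimension containing the true ones, we deduce how many states the Bayesian Information Criterion selects from $n$ observations. For badly approximable $\alpha$, this number is almost surely of exact order $(n/\log n)^{2/7}$. The results apply to Touron's seasonal rainfall model, with or without discretization.
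\end{abstract}

\section{Introduction}

\subsection{Context and motivation}

Studies of energy supply, water resources and crop yields need many more years of weather than have been recorded, so they rely on simulated series. Hidden Markov models (HMM) are a standard tool for producing them. Their users hope for two things: that the simulated series is close in law to the real one, and that the hidden states can be read as weather types. Both hopes depend on the number of states, and the choice of this number is disturbed by any feature of the data that the model leaves out. The most common such feature is a daily or yearly cycle.

\subsection{Modeling seasonality}

There are three usual attitudes towards a cycle.
\begin{itemize}
\item The parameters can be made periodic functions of time. \citet{touron17} does so for the emission laws of a rainfall generator, and studies identifiability and the consistency of the maximum likelihood estimator. Periodic transitions are added in \citet{touron19}. In both papers the number of states is given.
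\item The year can be cut into months, with one homogeneous model for each month.
\item One homogeneous model can be fitted to the whole series.
\end{itemize}
\citet{touron17} rules out the third option and argues against the second on qualitative grounds. However, a homogeneous model with enough states can keep its own calendar: a model with $K$ states and period $T$ is exactly a homogeneous model with $KT$ states. The question is therefore a quantitative one. How much is lost with only $N$ states?

That paper ends with a related warning, taken from \citet{pohle}: information criteria overestimate the number of states of a misspecified HMM. A neglected daily cycle is one of the scenarios simulated by \citet{pohle}; see also \citet{libolker}. This raises a second question. How many states are selected?

\subsection{Approximation by hidden Markov models}

The problem of finding the HMM of a given size that is closest in divergence rate to a stationary process is studied by \citet{finesso}. \citet{kontoyiannis} show that a class of ergodic diffusions can be approximated by finite HMM. Maximum likelihood under misspecification is treated by \citet{douc} for a fixed model, and by \citet{lehericy} through an oracle inequality with a growing number of states. These works do not determine how fast the error decreases with the number of states. We know of no matching bounds for a seasonal process, and of no exact growth rate for the order selected by the Bayesian Information Criterion (BIC) of \citet{schwarz} in this situation.

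\paragraph{Clocks}
It is well known that a small Markov chain keeps time badly. Its eigenvalues lie in a region which touches the unit circle only at roots of unity of small order \citep{karpelevich}. In continuous time, an absorption time with $N$ transient states has squared coefficient of variation at least $1/N$ \citep{aldous}. Bounds of this kind are central in the physics of clocks \citep{woods,baumann}, and \citet{norris} bound the point probabilities of hitting times. Our lower bound rests on the same phenomenon. Bounds on eigenvalues or variances do not suffice for it, because a model can give a high likelihood to regular data while having a large variance due to other paths.

\subsection{Our contribution}

We answer both questions up to constant factors, for seasonal HMM with positive transition probabilities and a smooth, non-trivial dependence on the season.

Theorem \ref{thm-main} gives the cost of ignoring a cycle with frequency $\alpha$. Let $\Delta_N$ be the distance from $\alpha$ to the fractions with denominator at most $N$. Up to a constant factor in $N$, the cost per observation is of order
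$$N^{-2}+\sqrt{\Delta_N/N},$$
provided that $\alpha$ is irrational or that $N$ is below a fixed fraction of the period. The lower bound puts no restriction on the emission laws or on the transitions of the fitted model. For almost every frequency the exponent is $3/2$, whereas rounding the date to one of $N$ values would suggest $2$.

The formula can be understood as follows. A clock with $N$ positions rounds the date, which costs $N^{-2}$. To run at the right average speed it must also slip at random times, so that its phase gains a variance of about $\Delta_N/N$ at each step. Keeping it within $w$ of the true phase then costs $w^2$ in the emissions and $\Delta_N/(Nw^2)$ in the log-probability of the hidden path. The best $w$ gives the square root. The main part of the proof shows that no other use of the states does better.

Theorem \ref{thm-bic} gives the number of states selected by BIC, with no prior bound on this number, when the emission family has finite bracketing dimension and contains the true laws. For a badly approximable frequency it is of order $(n/\log n)^{2/7}$, whatever the true number of states.

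Section \ref{sec-model} describes the models and proves these two theorems. Section \ref{sec-app} checks the assumptions for the rainfall model, makes the rates explicit, and shows that for a long period monthly models obey the same lower bound. Section \ref{sec-conc} lists what remains open.

\section{Model}\label{sec-model}

\subsection{Model description}

The observations take values in a measurable space $\mathsf Y$ with a $\sigma$-finite measure $\mu$. We write $\TT=\mathbb R/\mathbb Z$, and $\|x\|$ is the distance from $x$ to the nearest integer. For two laws $P$ and $M$ with densities $p$ and $p'$ with respect to any common measure, we use the R\'enyi divergences
$$D_{1/2}(P\|M)=-2\log\int\sqrt{pp'},\qquad D_1(P\|M)=\int p\log\frac{p}{p'},\qquad D_2(P\|M)=\log\int\frac{p^2}{p'}.$$
Here $D_1$ is the Kullback--Leibler divergence, and $D_{1/2}\le D_1\le D_2$ by Jensen's inequality.

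\subsubsection{Homogeneous hidden Markov models}

Let $\mathcal M_N$ be the set of laws $\MM$ of processes $(Z_t,Y_t)$ of the following kind. The state $Z_t$ belongs to $\{1,\dots,N\}$ and $Z_0$ has an arbitrary law. Given the past, $(Z_t,Y_t)$ is drawn from $\Gamma(Z_{t-1},\cdot)$, where the kernel $\Gamma$ does not depend on $t$. We denote by $M_n$ the law of $(Y_1,\dots,Y_n)$, and by $\MM_z$ the law of the process started from $Z_0=z$.

We call $\MM$ an \emph{ordinary} HMM if $Z_t$ is drawn from a transition matrix $\A$ and $Y_t$ is then drawn from a $\mu$-density that depends only on $Z_t$. In that case $p_n^\MM$ is the density of $M_n$. Our lower bounds hold on all of $\mathcal M_N$, and our upper bounds use ordinary HMM.

\subsubsection{Formulation of the seasonal model}

Fix $K\ge1$. For each \emph{phase} $v\in\TT$, let $\Q_v$ be a $K\times K$ transition matrix and let $f_{1,v},\dots,f_{K,v}$ be probability densities with respect to $\mu$. Given a frequency $\alpha\in\TT$ and an initial phase $u\in\TT$, put $u_t=u+t\alpha$. The state $X_0$ has an arbitrary law $\xi$, and given the past, $(X_t,Y_t)$ has density
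$$(k,y)\mapsto \Q_{u_t}(X_{t-1},k)\,f_{k,u_t}(y).$$
We write $\PP$ for the law of this process, $P_n$ for the law of $(Y_1,\dots,Y_n)$ and $p_n$ for its density. A year of $T$ days corresponds to $\alpha=1/T$.

\begin{hyp}\label{A1}
The map $v\mapsto\Q_v$ is $C^1$, and all the entries of $\Q_v$ are at least $\delta$, for some $\delta\in(0,1)$.
\end{hyp}

\begin{hyp}\label{A2}
The maps $v\mapsto f_{k,v}$ are $C^1$ from $\TT$ to $L^1(\mu)$. There exist $C_0,w_0>0$ such that, for all $k$,
$$\int f_{k,v}^2/f_{k,v'}\,d\mu\le1+C_0\|v-v'\|^2\qquad\text{whenever }\|v-v'\|\le w_0.$$
\end{hyp}

Under \ref{A1}, each $\Q_v$ contracts the $\ell^1$ norm of row vectors with zero sum by a factor $1-\delta$. Hence
\begin{equation}\label{eq-pi}
\pi_{\alpha,u}=\lim_{j\to\infty}\xi\,\Q_{u-j\alpha}\cdots\Q_{u-\alpha}\Q_u
\end{equation}
exists, uniformly in $(\alpha,u)$, and does not depend on $\xi$. If $X_0\sim\pi_{\alpha,u}$, then $X_t\sim\pi_{\alpha,u_t}$ for all $t$. Let $\bar\PP_{\alpha,u}$ be the law of $(Y_t)_{t\ge1}$ in this steady regime. We fix a compact set $\mathcal A\subset\TT$ of frequencies, possibly a single point.

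\begin{hyp}\label{A3}
For each $\alpha\in\mathcal A$, the map $u\mapsto\bar\PP_{\alpha,u}$ is not constant.
\end{hyp}

\paragraph{Comments}
Assumption \ref{A3} only says that there is a season to be ignored: when it fails, the steady regime is stationary. The cycle may act on the transitions, on the emissions or on both. We assume neither identifiability nor any rank condition, and different phases may have the same parameters.

\subsubsection{Arithmetic of the frequency}

For an integer $N\ge1$, define
$$\Delta_N(\alpha)=\min_{1\le q\le N}\frac{\|q\alpha\|}{q},\qquad \rho_N(\alpha)=\frac1{N^2}+\sqrt{\frac{\Delta_N(\alpha)}{N}}.$$
By Dirichlet's theorem, some $q\le N$ has $\|q\alpha\|\le1/N$. Thus $N^{-2}\le\rho_N\le2/N$. Note also that $N\mapsto\sqrt N\rho_N$ is non-increasing.

For the lower bound, the record must be long enough to visit all the phases. Let $T_N(\alpha)$ be the smallest integer $b>N$ such that $|\alpha-a/b|\le b^{-2}$ for some integer $a$ coprime to $b$, with $T_N(\alpha)=\infty$ if there is none. It is non-decreasing in $N$. It is finite for irrational $\alpha$, by the theory of continued fractions. If $\alpha$ is rational with denominator $T>N$ in lowest terms, then $T_N(\alpha)\le T$.

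\begin{lem}\label{lem-count}
If $n\ge T_N(\alpha)$, then every closed arc $I\subset\TT$, of length $|I|$, satisfies
$$\frac n2\left(|I|-\frac3N\right)\le\#\{0\le t<n:u_t\in I\}\le2n\left(|I|+\frac3N\right).$$
\end{lem}

\begin{proof}
Let $b=T_N(\alpha)$. For $0\le j<b$, the point $u_{t+j}$ is within $1/b$ of $u_t+ja/b$, and the latter points form a regular grid with step $1/b$. So among $b$ consecutive phases, between $b|I|-3$ and $b|I|+3$ lie in $I$. It remains to use $\lfloor n/b\rfloor\ge n/(2b)$, $\lceil n/b\rceil\le2n/b$ and $b>N$.
\end{proof}

\subsection{Best homogeneous approximation}

The goal of this section is the following result.

\begin{thm}\label{thm-main}
Under Assumptions \ref{A1} to \ref{A3}, there exist $c,C>0$ and an integer $\kappa\ge1$, depending only on $(\Q_v,f_{k,v})_{k,v}$ and $\mathcal A$, such that the following holds for all $\alpha\in\mathcal A$, all $u$ and $\xi$, and all $N\ge1$.
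\begin{enumerate}[(i)]
\item For every $\MM\in\mathcal M_N$ and every $n\ge T_{\kappa N}(\alpha)$,
$$D_{1/2}(P_n\|M_n)\ge c\,n\rho_{\kappa N}(\alpha)-C.$$
\item There is an ordinary HMM with at most $\kappa N$ states, whose emission densities are among the $f_{k,v}$, such that for every $n\ge1$,
$$D_2(P_n\|M_n)\le C\,n\rho_N(\alpha)+C.$$
\end{enumerate}
In particular, both bounds hold for the Kullback--Leibler divergence.
\end{thm}

Both statements become weaker when $\kappa$ increases, so we may prove them with different values of $\kappa$. For (i), we first show that the exit time from a small set of states cannot be concentrated. We then build a statistic that follows the phase under $\PP$. A homogeneous model under which it also followed the phase would have a concentrated exit time.

\subsubsection{Exit times}

The next lemma is a version in probability of the inequality of \citet{aldous}. Its proof starts from the classical decomposition of a path along its loop erasure \citep[Chapter 9]{lawler}.

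\begin{lem}\label{lem-clock}
Let $(V_s)_{s\ge0}$ be a homogeneous Markov chain on a finite set, started from a fixed state. Let $A$ be a set of at most $\nu$ states, where $\nu\ge1$, and let $\tau_A=\min\{s\ge0:V_s\notin A\}$. If $S\geq0$, $b>0$ and $\Pr(S-b\le\tau_A\le S)\ge7/8$, then
$$S\le\nu+10\,b\sqrt\nu.$$
\end{lem}

\begin{proof}
Call a law on the non-negative integers \emph{elementary of order $k$} if its generating function has the form
$$x^k\prod_{j=1}^k\frac{1-F_j(1)}{1-F_j(x)},$$
where each $F_j$ is a power series with non-negative coefficients and $F_j(1)<1$. We claim that, for any starting state $z$ and any set $B$ disjoint from $A$, the measure $s\mapsto\Pr_z(\tau_A=s,\,V_s\in B)$ is a finite non-negative combination of elementary laws of order at most $|A|$.

We use induction on $|A|$. The claim is clear if $z\notin A$ or if the measure is zero. Otherwise, let $F$ be the generating function of the first return time to $z$, restricted to returns that occur before $\tau_A$. We have $F(1)<1$, since exit is possible. Let $\Pi$ be the transition matrix and $A'=A\setminus\{z\}$. Cutting the path at its last visit to $z$ before $\tau_A$, and using $z\notin B$, we get
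$$\E_z\big[x^{\tau_A};\,\tau_A<\infty,\,V_{\tau_A}\in B\big]=\frac{x}{1-F(x)}\sum_{z'\ne z}\Pi(z,z')\,\E_{z'}\big[x^{\tau_{A'}};\,\tau_{A'}<\infty,\,V_{\tau_{A'}}\in B\big].$$
This proves the claim.

Take $B=A^c$. The weights of the combination add up to at most $1$, so one of its components gives mass at least $7/8$ to $[S-b,S]$. Let $W$ have this law, of order $k\le\nu$. Then
$$\varphi(\omega):=\E e^{\ii\omega(W-S)}=e^{-\ii\omega(S-k)}\prod_{j=1}^k\frac1{1+\chi_j(\omega)},\qquad\chi_j(\omega)=\frac{F_j(1)-F_j(e^{\ii\omega})}{1-F_j(1)}.$$
Each $\chi_j$ is continuous, vanishes at $0$ and has non-negative real part. For $0\le\omega\le1/(4b)$ we have $|\varphi(\omega)-1|\le\omega b+2/8\le1/2$. Looking at the modulus,
$$1+\sum_j|\chi_j|^2\le\prod_j\big(1+|\chi_j|^2\big)\le\prod_j|1+\chi_j|^2=|\varphi|^{-2}\le4,$$
so that $\sum_j|\chi_j|\le\sqrt{3k}$. Next, $\omega(S-k)+\sum_j\Arg(1+\chi_j(\omega))$ is a continuous determination of the argument of $1/\varphi$ that vanishes at $0$. It therefore stays in $[-\pi/6,\pi/6]$. Since $|\Arg(1+\chi_j)|\le|\chi_j|$, the choice $\omega=1/(4b)$ yields
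$$S-k\le4b\big(\pi/6+\sqrt{3k}\big)\le10\,b\sqrt\nu.\qedhere$$
\end{proof}

\subsubsection{Reading the phase}\label{sec-read}

The derivative $\partial_u\pi_{\alpha,u}$ exists and is jointly continuous in $(\alpha,u)$. Indeed, differentiate the product in \eqref{eq-pi}. The rows of $\Q'_v$ have zero sum, so the term containing $\Q'_{u-i\alpha}$ is $O((1-\delta)^i)$. For fixed $i$, this term converges uniformly as $j\to\infty$. Hence the derivatives converge uniformly.

Fix $\alpha_0\in\mathcal A$. By \ref{A3}, there exist $r\ge1$ and a measurable $g:\mathsf Y^r\to[0,1]$ such that
$$\bar g_\alpha(u):=\bar\E_{\alpha,u}\,g(Y_1,\dots,Y_r)$$
is not constant in $u$ when $\alpha=\alpha_0$. This quantity is a bounded multilinear function of $\pi_{\alpha,u}$ and of the matrices and densities at the phases $u_1,\dots,u_r$. So it is differentiable in $u$, with a jointly continuous derivative. A non-constant periodic $C^1$ function has a positive derivative somewhere. Thus there exist $u_*\in\TT$, $\epsilon\in(0,1/8)$, $\gamma_0>0$ and a neighbourhood $\mathcal U$ of $\alpha_0$ such that
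\begin{equation}\label{eq-arc}
\bar g'_\alpha\ge\gamma_0\ \text{ on }I_3\ \text{ for all }\alpha\in\mathcal U,\qquad\text{where }I_j:=[u_*-j\epsilon,\,u_*+j\epsilon].
\end{equation}
As $\mathcal A$ is compact, it is enough to prove Theorem \ref{thm-main}(i) for $\alpha\in\mathcal U$.

We now average $g$ over the days whose phase is close to the current one. Let $\psi(x)=\cos^{2j_0}(\pi x)$, where the integer $j_0$ is chosen below. For a length $\ell\ge1$, set
$$R_t=\frac1\ell\sum_{j=0}^{\ell-1}\psi(j\alpha)\,g(Y_{t+j+1},\dots,Y_{t+j+r}),\qquad h(v)=\frac1\ell\sum_{j=0}^{\ell-1}\psi(j\alpha)\,\bar g_\alpha(v+j\alpha).$$
The weights do not depend on $t$. So under $\MM\in\mathcal M_N$, the law of $R_t$ given the past up to time $t$ is the law of $R_0$ under $\MM_{Z_t}$.

\begin{lem}\label{lem-read}
There exist $j_0$ and $\gamma,C_1>0$ such that, for all $\alpha\in\mathcal U$, $\ell\ge1$, $u$ and $\xi$,
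\begin{enumerate}[(a)]
\item $h'\ge\gamma$ on $I_2$;
\item $\PP\big(\max_{0\le t\le\ell}|R_t-h(u_t)|\le C_1/\sqrt\ell\,\big)\ge31/32$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Take $j_0\ge\max(20,1/\epsilon)$ and cut $\TT$ into $j_0$ equal arcs. One of them contains $j\alpha$ for at least $\ell/j_0$ indices $0\le j<\ell$. Subtracting the smallest of these indices, we find at least $\ell/j_0$ indices with $\|j\alpha\|\le1/j_0$. For them, $\psi(j\alpha)\ge(1-\pi^2/j_0^2)^{j_0}\ge1/2$. Let $v\in I_2$. By \eqref{eq-arc}, $\bar g_\alpha'(v+j\alpha)\ge\gamma_0$ whenever $\|j\alpha\|\le\epsilon$, and for the other indices $\psi(j\alpha)\le\cos^{2j_0}(\pi\epsilon)$. Therefore
$$h'(v)\ge\frac{\gamma_0}{2j_0}-\cos^{2j_0}(\pi\epsilon)\,\sup_{\alpha',v'}|\bar g'_{\alpha'}(v')|=:\gamma,$$
which is positive for $j_0$ large enough.

(b) Let $\zeta_j=g(Y_{j+1},\dots,Y_{j+r})-\bar g_\alpha(u_j)$. Let $\mathcal H_i$ be generated by the states and observations up to time $i$, with $\mathcal H_i=\mathcal H_0$ for $i<0$. The contraction property gives $|\E[\zeta_j\mid\mathcal H_i]|\le(1-\delta)^{j-i}$ for $0\le i\le j$. Write
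$$\zeta_j=\E[\zeta_j\mid\mathcal H_0]+\sum_{i\ge-r}\zeta_{j,i},\qquad\zeta_{j,i}=\E[\zeta_j\mid\mathcal H_{j-i}]-\E[\zeta_j\mid\mathcal H_{j-i-1}].$$
For fixed $i$, the $\zeta_{j,i}$ are martingale differences bounded by $2(1-\delta)^{\max(i,0)}$. We apply Doob's $L^2$ inequality for each $i$ and sum over $i$. For every real $\omega$, this gives
\begin{equation}\label{eq-doob}
\Big(\E\max_{t\le2\ell}\Big|\sum_{0\le j<t}e^{\ii\omega j}\zeta_j\Big|^2\Big)^{1/2}\le\frac1\delta+4\Big(r+\frac1\delta\Big)\sqrt{2\ell}.
\end{equation}
Now $\psi(x)=\sum_{|k|\le j_0}\psi_ke^{2\pi\ii kx}$, with $\psi_k\ge0$ and $\sum_k\psi_k=1$. Thus
$$R_t-h(u_t)=\frac1\ell\sum_k\psi_ke^{-2\pi\ii kt\alpha}\sum_{j=t}^{t+\ell-1}e^{2\pi\ii kj\alpha}\zeta_j.$$
By \eqref{eq-doob}, the maximum in (b) has $L^2$ norm $O(\ell^{-1/2})$, and Chebyshev's inequality ends the proof.
\end{proof}

\subsubsection{Lower bound}\label{sec-lower}

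We prove Theorem \ref{thm-main}(i). Let $\alpha\in\mathcal U$, $\MM\in\mathcal M_N$, $N'=\kappa N$ and $n\ge T_{N'}(\alpha)$. In this proof, $C$ denotes constants that depend only on $r,\epsilon,\gamma,C_1$. The integer $\kappa$ is taken large in terms of the same four quantities.

\paragraph{Step 1: choice of scales.}
Choose $q\le N'$ such that $a:=\|q\alpha\|\le1/N'$. Seen every $q$ days, the phase moves slowly: $u_{t+qs}=u_t\pm sa$, with a fixed sign. Put
$$\beta=\frac aq,\qquad\rho=\frac1{N'^2}+\sqrt{\frac\beta{N'}},\qquad S=\left\lceil\frac{\epsilon}{8q\rho}\right\rceil,\qquad\ell=qS,\qquad H=Sa=\ell\beta,\qquad w=\frac{C_1}{\sqrt\ell}.$$
Thus $\rho\ge\rho_{N'}(\alpha)$. The number $H$ is the distance covered by the phase in $S$ steps of $q$ days, and $w$ is the accuracy of $R_t$. Since $q\rho\le1/N'+\sqrt{qa/N'}\le2/\sqrt{N'}$, we have $\epsilon/(8q\rho)\ge1$ for large $\kappa$. Hence
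\begin{equation}\label{eq-scales}
\frac{\epsilon}{8\rho}\le\ell\le\frac{\epsilon}{4\rho},\qquad H\le\frac\epsilon4\sqrt{\beta N'}\le\frac\epsilon4,\qquad w^2\le C\rho.
\end{equation}
Consider the events
$$E_t=\big\{|R_{t+qs}-h(u_{t+qs})|\le w\ \text{ for all }0\le s\le S\big\}.$$
The event $E_t$ depends only on $Y_{t+1},\dots,Y_{t+L}$, where $L=2\ell+r\le C/\rho$. By Lemma \ref{lem-read}(b) and the Markov property,
\begin{equation}\label{eq-true}
\PP(E_t\mid\text{past up to time }t)\ge31/32.
\end{equation}

\paragraph{Step 2: most phases have few states.}
For each state $z$, let $\theta(z)$ be a median of $R_0$ under $\MM_z$. For $v\in I_1$, define
$$A(v)=\big\{z:\ |\theta(z)-h(v')|\le w\ \text{ for some }v'\in[v-H,v+H]\big\}.$$
Here $[v-H,v+H]\subset I_2$. By Lemma \ref{lem-read}(a), the set of $v\in I_1$ such that $A(v)$ contains a given state has diameter at most $2H+2w/\gamma$. Lemma \ref{lem-count} then gives
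$$\sum_{0\le t<n:\ u_t\in I_1}|A(u_t)|\le2nN\Big(2H+\frac{2w}\gamma+\frac3{N'}\Big).$$
By the same lemma, the sum has at least $n\epsilon/2$ terms if $\kappa\ge3/\epsilon$. So at least $n\epsilon/4$ times $0\le t<n$ satisfy
\begin{equation}\label{eq-nu}
u_t\in I_1\qquad\text{and}\qquad|A(u_t)|\le\nu:=\frac{8N}\epsilon\Big(2H+\frac{2w}\gamma+\frac3{N'}\Big).
\end{equation}
We call these times \emph{critical}. They depend on $\MM$ but are not random.

\paragraph{Step 3: the model fails at critical times.}
We claim that for large $\kappa$, every critical $t$ satisfies
\begin{equation}\label{eq-false}
\MM(E_t\mid\text{past up to time }t)\le15/16.
\end{equation}
Suppose not. Write $h_s=h(u_{t+qs})$ and $E=\{|R_{qs}-h_s|\le w\text{ for all }0\le s\le S\}$. By homogeneity, $\MM_z(E)>15/16$ for some state $z$. Consider the Markov chain $V_s=Z_{qs}$ and the event
$$G=\big\{|\theta(V_s)-h_s|\le w\ \text{ for all }0\le s\le S\big\}.$$
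Suppose that $s$ is the first index at which $|\theta(V_s)-h_s|>w$. Given the past up to time $qs$, the number $\theta(V_s)$ is a median of $R_{qs}$. So $|R_{qs}-h_s|>w$ with conditional probability at least $1/2$. Summing over $s$, we get $\MM_z(G^c)\le2\,\MM_z(E^c)$, and thus $\MM_z(G)>7/8$. On $G$, the states $V_0,\dots,V_S$ all belong to $A(u_t)$. In particular, $\nu\ge1$.

If $\beta\le N'^{-3}$, then $\rho\le2/N'^2$, and \eqref{eq-scales} gives $H+w\le C/N'$. Hence $\nu\le C/\kappa$, which contradicts $\nu\ge1$ for large $\kappa$.

If $\beta>N'^{-3}$, then $\rho\le2\sqrt{\beta/N'}$, and \eqref{eq-scales} gives
$$H\ge\frac\epsilon{16}\sqrt{\beta N'}\ge\frac{\epsilon}{16N'},\qquad w^2\le C\sqrt{\frac\beta{N'}}\le C\,\frac H{N'}\le CH^2.$$
It follows that $\nu\le CNH=CN'H/\kappa$. Replacing $\theta$ and the $h_s$ by their opposites if necessary, we may assume that $h_{s+1}-h_s\ge\gamma a$ for $0\le s<S$. Let $\tau$ be the exit time of $(V_s)$ from the set
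$$\{z'\in A(u_t):\ \theta(z')<h_S-w\}.$$
On $G$ we have $\theta(V_S)\ge h_S-w$, so $\tau\le S$. As $V_\tau\in A(u_t)$, we also have $h_\tau+w\ge\theta(V_\tau)\ge h_S-w$, so $\tau\ge S-2w/(\gamma a)$. Lemma \ref{lem-clock} therefore applies with $b=2w/(\gamma a)$. Multiplying its conclusion by $a\le1/N'$, we obtain
$$H\le a\nu+\frac{20}\gamma\,w\sqrt\nu\le C\,\frac H\kappa+C\sqrt{\frac H{N'}}\sqrt{\frac{N'H}\kappa}=C\big(\kappa^{-1}+\kappa^{-1/2}\big)H.$$
Since $H>0$, this is impossible for large $\kappa$. This proves \eqref{eq-false}.

\paragraph{Step 4: conclusion.}
At least $n\epsilon/4-L$ critical times are at most $n-L$. Choosing greedily among them, we find $J\ge n\epsilon/(4L)-1$ times $t_1<\dots<t_J$ with gaps at least $L$. Each $E_{t_j}$ is then decided by time $t_{j+1}$, and the last one by time $n$. Let $F$ be the event that at least $61J/64$ of the $E_{t_j}$ occur. By \eqref{eq-true}, \eqref{eq-false} and the Azuma--Hoeffding inequality, $P_n(F^c)$ and $M_n(F)$ are both at most $e^{-2J/64^2}$. The Cauchy--Schwarz inequality on $F^c$ and on $F$ gives
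$$e^{-D_{1/2}(P_n\|M_n)/2}\le\sqrt{P_n(F^c)}+\sqrt{M_n(F)}\le2e^{-J/64^2}.$$
Since $L\le C/\rho\le C/\rho_{\kappa N}(\alpha)$, Theorem \ref{thm-main}(i) is proved.\qed

\subsubsection{Upper bound}

We approximate the rotation by a periodic one, as is classical in ergodic theory \citep{katok}, and we correct its speed by random slips. We need a small deviation bound of the type studied by \citet{mogulskii}. We prove it here because it must be uniform in the slip probability.

\begin{lem}\label{lem-tube}
Let $B_1,B_2,\dots$ be independent Bernoulli variables with mean $\eta\in(0,1)$ and variance $\sigma^2$, and let $\Sigma_t=\sum_{i\le t}(B_i-\eta)$. For all integers $b\ge\sigma^{-2}$ and $n\ge1$,
$$\Pr\Big(\max_{t\le n}|\Sigma_t|\le12\,\sigma\sqrt b\Big)\ge29^{-\lceil n/b\rceil}.$$
\end{lem}

\begin{proof}
Let $s=\sigma\sqrt b\ge1$. We have $\E\Sigma_b^2=s^2$ and $\E\Sigma_b^4\le s^2+3s^4\le4s^4$, so H\"older's inequality gives $\E|\Sigma_b|\ge s/2$. The positive and negative parts of $\Sigma_b$ thus have mean at least $s/4$. By the Cauchy--Schwarz inequality, each sign has probability at least $1/16$. By Kolmogorov's inequality, $\max_{t\le b}|\Sigma_t|>6s$ has probability at most $1/36$.

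Now cut time into blocks of length $b$. In each block, ask that the walk stay within $6s$ of its starting point, and that its total increment have the sign opposite to that of the starting point (either sign if that point is $0$). Given the past, this has probability at least $1/16-1/36>1/29$. The endpoints of the blocks then stay in $[-6s,6s]$, and the whole path stays in $[-12s,12s]$.
\end{proof}

We prove Theorem \ref{thm-main}(ii). Let $N_1=m_0N$, where $m_0$ is a fixed integer larger than $864/w_0^2$. Let $q\le N_1$ attain $\Delta=\Delta_{N_1}(\alpha)$, and put $m=q\lfloor N_1/q\rfloor$, so that $N_1/2<m\le N_1$. Viewing $\alpha$ as a real number, write $m\alpha=j\pm\eta$, with $j\in\mathbb Z$ and $\eta=\|m\alpha\|\le m\Delta$. With the same sign and with $B_t$ as in Lemma \ref{lem-tube}, define a clock with $m$ positions in $\TT$ by
$$\Phi_0=u,\qquad\Phi_t=\Phi_{t-1}+\frac{j\pm B_t}{m}.$$
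Then $\Phi_t-u_t=\pm\Sigma_t/m$. Run the seasonal model with $\Phi_t$ in place of $u_t$, still starting from $\xi$. The result is an ordinary HMM $\MM$ with hidden state $(X_t,\Phi_t)$. It has $Km\le Km_0N$ states. If $\eta=0$, then $M_n=P_n$ and we are done.

Otherwise, take $b=\lceil\max(m/\sigma,\sigma^{-2})\rceil$ and $w=12\sigma\sqrt b/m$. Then
\begin{equation}\label{eq-bw}
\frac1b\le\frac\sigma m\le\sqrt{\frac\Delta m},\qquad w^2\le288\Big(\frac\sigma m+\frac1{m^2}\Big).
\end{equation}
Since $\sigma\le1/2$, we have $w^2\le432/m\le w_0^2$. By \ref{A1} and \ref{A2}, if $\|v-v'\|\le w$ then for every $k$,
$$\sum_l\frac{\Q_v(k,l)^2}{\Q_{v'}(k,l)}\int\frac{f_{l,v}^2}{f_{l,v'}}\,d\mu\le\Big(1+\frac1\delta\sum_l\big(\Q_v(k,l)-\Q_{v'}(k,l)\big)^2\Big)\big(1+C_0w^2\big)\le e^{Cw^2}.$$
Let $\Omega$ be the set of clock paths $\phi$ such that $\|\phi_t-u_t\|\le w$ for all $t\le n$, and let $p_n^\phi$ be the density of the observations given $\Phi=\phi$. We apply the last inequality $n$ times to the joint densities of the states and the observations. Summing out the states can only decrease $D_2$, by the Cauchy--Schwarz inequality. Hence $\int p_n^2/p_n^\phi\le e^{Cnw^2}$ for every $\phi\in\Omega$.

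Finally, $p_n^\MM\ge\Pr(\Phi\in\Omega)\,\E[p_n^\Phi\mid\Phi\in\Omega]$. The convexity of $x\mapsto1/x$ and Lemma \ref{lem-tube} yield
$$D_2(P_n\|M_n)\le\lceil n/b\rceil\log29+Cnw^2.$$
By \eqref{eq-bw}, both $1/b$ and $w^2$ are at most $C\rho_{N_1}\le C\rho_N$. This ends the proof of Theorem \ref{thm-main}.\qed

\paragraph{Remarks}
\begin{itemize}
\item The upper bound does not use \ref{A3}.
\item In the optimal construction, only the factor $K$ in the number of states describes the weather. The other factor is a calendar.
\end{itemize}

\subsection{Number of states selected by BIC}

We now fit ordinary HMM whose emission densities belong to a family $\mathcal F$.

\begin{hyp}\label{A4}
The family $\mathcal F$ contains all the $f_{k,v}$. There exists $d_1$ such that, for each $n\ge2$, there is a set $\mathcal G_n$ of at most $n^{d_1}$ probability densities with the following property: every $f\in\mathcal F$ satisfies $f\le(1+1/n)\tilde f$ for some $\tilde f\in\mathcal G_n$.
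\end{hyp}

Let $\hat L_N$ be the supremum of $p_n^\MM(Y_1,\dots,Y_n)$ over the ordinary HMM with $N$ states and emission densities in $\mathcal F$. The initial law and the transition matrix are unrestricted, so $\hat L_N$ is non-decreasing in $N$. Fix $d_0\ge0$, the number of parameters counted for each state besides the transitions, and set
$$\pen(N)=\tfrac12\big(N(N-1)+d_0N\big)\log n.$$
Let $\hat N_n$ be the smallest maximizer of $\log\hat L_N-\pen(N)$ over all $N\ge1$. It exists almost surely, because \ref{A4} bounds $\hat L_N$ uniformly in $N$. If the suprema are not measurable, the bounds on exceptional events below hold for outer probability. We compare $\hat N_n$ with the deterministic number
$$N_n(\alpha)=\min\{N\ge1:\ n\rho_N(\alpha)\le N^2\log n\}.$$

\begin{thm}\label{thm-bic}
Under Assumptions \ref{A1} to \ref{A4}, there exist $c,C>0$ and $n_0$ such that, for all $\alpha\in\mathcal A$, all $u$ and $\xi$, and all $n\ge n_0$ satisfying $n\ge T_{N_n(\alpha)}(\alpha)$,
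$$\PP\big(c\,N_n(\alpha)\le\hat N_n\le C\,N_n(\alpha)\big)\ge1-\frac3{n^2}.$$
\end{thm}

\paragraph{Comments}
Large orders are excluded with the mixtures of \citet{kt}, which were used for HMM by \citet{liu} and \citet{gassiat}. The usual bound on their regret has the same leading term as the BIC penalty, so it does not settle the matter. Here the relevant orders are powers of $n$. Each parameter then sees about $n/N^2$ observations instead of $n$, and this leaves a margin of order $N^2\log n$.

\begin{lem}\label{lem-kt}
Assume \ref{A4}. Let $n,N\ge2$ and $e_N=N(N-1)/2$. There is a probability density $\bar p_{n,N}$ on $\mathsf Y^n$ such that
$$\log\frac{\hat L_N}{\bar p_{n,N}(Y_1,\dots,Y_n)}\le e_N\Big[1+\log\Big(1+\frac n{e_N}\Big)\Big]+d_1N\log n+\log N+1.$$
\end{lem}

\begin{proof}
Write $(x)_j=x(x+1)\cdots(x+j-1)$. We use the following inequality of \citet{davisson}; see also \citet[Section 6]{csiszar}. For a probability vector $(a_j)$ and non-negative integers $n_j$ with sum $n_+$,
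$$\prod_ja_j^{n_j}\le\frac{\prod_j(1/2)_{n_j}}{(1/2)_{n_+}}.$$
Let $\bar p_{n,N}$ be the average of $p_n^\MM$ when the initial state is uniform, the rows of $\A$ are Dirichlet$(1/2,\dots,1/2)$ and the emission densities are uniform on $\mathcal G_n$, all independently. Consider a hidden path with transition counts $n_{ij}$ and row sums $n_i$. Given its first state, its averaged probability is $\prod_i\big[\prod_j(1/2)_{n_{ij}}/(N/2)_{n_i}\big]$. So the logarithm of the ratio between its probability under any $\A$ and its averaged probability is at most
\begin{align*}
\sum_i\log\frac{(N/2)_{n_i}}{(1/2)_{n_i}}&\le\sum_i\int_0^{n_i}\log\Big(1+\frac{N-1}{2y}\Big)dy\\
&\le\frac{N-1}2\sum_i\Big[1+\log\Big(1+\frac{2n_i}{N-1}\Big)\Big]\le e_N\Big[1+\log\Big(1+\frac n{e_N}\Big)\Big].
\end{align*}
The first step compares a convex function at the points $j+1/2$ with its integrals over $[j,j+1]$. The last step uses concavity and $\sum_in_i=n$. Replacing the emission densities by elements of $\mathcal G_n$ costs a factor $(1+1/n)^n\le e$. Choosing these elements and the initial state costs a factor at most $Nn^{d_1N}$. Summing over the hidden paths gives the result.
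\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-bic}]
Write $N_*=N_n(\alpha)$ and $x=N_*^2\log n$. For $n\ge3$ we have $(n/\log n)^{1/4}\le N_*\le n$, so $N_*$ tends to infinity uniformly in $\alpha$. All densities below are evaluated at the observations. The estimator maximizes
$$\crit(N)=\log(\hat L_N/p_n)-\pen(N).$$

\emph{A good order.} Let $\MM$ be the model of Theorem \ref{thm-main}(ii) for $N_*$. We have $\E[p_n/p_n^\MM]=e^{D_2(P_n\|M_n)}\le e^{Cx+C}$. By Markov's inequality, there is a constant $C_2\ge1$ such that, with probability at least $1-n^{-2}$,
\begin{equation}\label{eq-good}
\crit(\kappa N_*)\ge-C_2x.
\end{equation}

\emph{Small orders.} Let $N_0=\lfloor c_0N_*\rfloor$, where $c_0\le1/(2\kappa)$ is chosen below. For large $n$ we have $N_0\ge1$ and $\kappa N_0\le N_*/2\le N_*-1$. The monotonicity of $\sqrt N\rho_N$ and the minimality of $N_*$ give
\begin{equation}\label{eq-gain}
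n\rho_{\kappa N_0}\ge\sqrt{\frac{N_*-1}{\kappa N_0}}\;n\rho_{N_*-1}\ge\frac{x}{4\sqrt{2\kappa c_0}}.
\end{equation}
Given a transition matrix $\A$ of size $N_0$, normalize the rows of the matrix $(\lceil nN_0\A(i,j)\rceil)$. The result $\A'$ satisfies $\A\le(1+1/n)\A'$ entrywise. Together with \ref{A4}, this provides a fixed set $\mathcal N$ of ordinary HMM with $N_0$ states, each started from a single state, such that
$$\hat L_{N_0}\le e^2\max_{\MM\in\mathcal N}p_n^\MM,\qquad|\mathcal N|\le N_0(nN_0+1)^{N_0^2}n^{d_1N_0}\le e^{(4+d_1)x}.$$
Theorem \ref{thm-main}(i) applies to each of them, since $n\ge T_{N_*}\ge T_{\kappa N_0}$. Markov's inequality for $\sqrt{p_n^\MM/p_n}$ and a union bound give
$$\PP\big(\hat L_{N_0}\ge e^{-C_2x}p_n\big)\le\exp\Big((4+d_1)x+1+\frac{C_2x}2-\frac{c\,n\rho_{\kappa N_0}-C}2\Big).$$
By \eqref{eq-gain}, this is at most $e^{-2x}\le n^{-2}$ if $c_0$ is a small enough constant. Outside this event, $\crit(N)<-C_2x$ for all $N\le N_0$.

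\emph{Large orders.} By Markov's inequality and a union bound, with probability at least $1-n^{-2}$ we have $\bar p_{n,N}\le n^2N^2p_n$ for all $N\ge2$. Since $\pen(N)\ge e_N\log n$, Lemma \ref{lem-kt} then gives
$$\crit(N)\le e_N\Big[1+\log\Big(\frac1n+\frac1{e_N}\Big)\Big]+(d_1N+2)\log n+3\log N+1.$$
Let $N\ge N_*$ and let $n$ be large. Then $e_N\ge N^2/4\ge\frac14\sqrt{n/\log n}$, so the bracket is at most $-\frac13\log n$. The remaining terms are $O(N\log n)$. Hence $\crit(N)\le-\frac1{13}N^2\log n$, which is less than $-C_2x$ as soon as $N>\sqrt{13C_2}\,N_*$.

Comparing the last two steps with \eqref{eq-good}, we get $c_0N_*<\hat N_n\le\sqrt{13C_2}\,N_*$ with probability at least $1-3n^{-2}$.
\end{proof}

\paragraph{Remark}
The first two steps only use that the penalty lies between $0$ and the BIC penalty. So the lower bound on the selected order also holds for Akaike's criterion.

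\section{Application to rainfall models}\label{sec-app}

\subsection{Checking the assumptions}

In the model of \citet{touron17}, the matrix $\Q$ does not depend on the phase, $\mu$ is the sum of a Dirac mass at $0$ and the Lebesgue measure, and
$$f_{k,v}(y)=p_{k1}\mathbf 1_{y=0}+\sum_{j=2}^Mp_{kj}\frac{\lambda_{kj}}{s_k(v)}\exp\Big(-\frac{\lambda_{kj}\,y}{s_k(v)}\Big)\mathbf 1_{y>0}.$$
Here $M$ is the number of mixture components and the $s_k$ are positive trigonometric polynomials. Let $\mathcal F$ consist of all the mixtures of a mass at $0$ and $M-1$ exponential laws, with rates in a compact interval of $(0,\infty)$ that contains every $\lambda_{kj}/s_k(v)$. In the discretized version, the observations are rounded down to a fixed grid, and the exponential laws become geometric laws.

\begin{lem}\label{lem-rain}
Suppose that $\Q$ has positive entries, and that $s_k$ is not constant for some $k$ with $p_{k1}<1$. Then \ref{A1} to \ref{A4} hold with $\mathcal A=\TT$, with or without discretization.
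\end{lem}

\begin{proof}
Assumption \ref{A1} and the differentiability in \ref{A2} are clear. For exponential densities $f,\tilde f$ with rates $\lambda$ and $\lambda'<2\lambda$,
$$\int\frac{f^2}{\tilde f}=1+\frac{(\lambda-\lambda')^2}{\lambda'(2\lambda-\lambda')}.$$
The left-hand side is jointly convex in $(f,\tilde f)$, and rounding cannot increase it. This gives \ref{A2}.

In the steady regime, $Y_1$ has density $\sum_k\pi_kf_{k,u+\alpha}$, where the stationary law $\pi$ of $\Q$ is positive. Distinct exponential functions are linearly independent, on $(0,\infty)$ and on the positive integers. If this density did not depend on $u$, every rate $\lambda_{kj}/s_k(u)$ with $p_{kj}>0$ would therefore stay in a fixed finite set. By continuity it would be constant, contrary to our hypothesis. This gives \ref{A3}.

Finally, let $\eta=1/(3n)$. If $\lambda'\le\lambda\le(1+\eta)\lambda'$, the exponential density with rate $\lambda$ is at most $1+\eta$ times the one with rate $\lambda'$, and this inequality survives discretization. The weights can be rounded within the same factor, as the rows of $\A$ were in the proof of Theorem \ref{thm-bic}. Polynomially many rates and weights suffice, and $(1+\eta)^2\le1+1/n$. This gives \ref{A4}.
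\end{proof}

\subsection{Results}

Define the cost of ignoring the season with $N$ states by
$$\mathcal K_N(\alpha)=\inf_{\MM\in\mathcal M_N}\limsup_{n\to\infty}\frac1nD_1(P_n\|M_n).$$
We write $\asymp$ when a ratio is bounded above and below by positive constants. Recall that $\alpha$ is \emph{badly approximable} if $\inf_{q\ge1}q\|q\alpha\|>0$, as is the case for quadratic irrationals. The next two statements hold under \ref{A1} to \ref{A4}, and \ref{A4} is needed only for the claims on $\hat N_n$. In particular, they hold for the models of Lemma \ref{lem-rain}.

\begin{cor}[Irrational frequency]
If $\alpha\in\mathcal A$ is badly approximable, then as $N$ and $n$ tend to infinity,
$$\mathcal K_N(\alpha)\asymp N^{-3/2}\qquad\text{and}\qquad\hat N_n\asymp\Big(\frac n{\log n}\Big)^{2/7}\quad\text{almost surely}.$$
For Lebesgue-almost every $\alpha\in\mathcal A$, we have $\mathcal K_N(\alpha)=N^{-3/2+o(1)}$, and $\hat N_n=n^{2/7+o(1)}$ almost surely.
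\end{cor}

\begin{proof}
Suppose that $\|q\alpha\|\ge c/q$ for all $q$. Then $\Delta_N\ge c/N^2$. The integer $q$ of Dirichlet's theorem must be at least $cN$, so $\Delta_N\le1/(cN^2)$. Thus $\rho_N\asymp N^{-3/2}$ and $N_n\asymp(n/\log n)^{2/7}$. Let $q\le N<q'$ be denominators of consecutive convergents of $\alpha$. Since $\|q\alpha\|\le1/q'$, we have $T_N\le q'\le N/c$. Hence $T_{N_n}\le n$ for large $n$. We conclude with Theorems \ref{thm-main} and \ref{thm-bic} and the Borel--Cantelli lemma.

For almost every $\alpha$ and every $\eta>0$, we have $\inf_qq^{1+\eta}\|q\alpha\|>0$. The same argument then gives $\Delta_N=N^{-2+o(1)}$ and $T_N\le N^{1+o(1)}$.
\end{proof}

\begin{cor}[Integer period]\label{cor-T}
Let $\alpha=1/T\in\mathcal A$, with $T$ an integer. Uniformly in $T$ and in $\kappa\le N\le T/(2\kappa)$,
$$\mathcal K_N(1/T)\asymp\frac1{N^2}+\frac1{\sqrt{NT}},$$
while $\mathcal K_N(1/T)=0$ for $N\ge KT$. If $T$ is large enough and $T\le n\le T^3$, then with probability at least $1-3n^{-2}$, and with constants independent of $n$ and $T$,
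$$\hat N_n\asymp\Big(\frac n{\log n}\Big)^{1/4}+\Big(\frac{n^2}{T\log^2n}\Big)^{1/5}.$$
\end{cor}

\begin{proof}
For $N\le T/2$ we have $\Delta_N=1/T$ and $T_N\le T$, so the first claim follows from Theorem \ref{thm-main}. The pair $(X_t,u_t)$ is a homogeneous chain with $KT$ states, which gives the second. For $T\le n\le T^3$, the right-hand side of the last display is $o(T)$. Solving $n\big(N^{-2}+(NT)^{-1/2}\big)\le N^2\log n$ then shows that $N_n$ has this order, and that $T_{N_n}\le T\le n$. Theorem \ref{thm-bic} applies.
\end{proof}

There are thus two regimes. Below $T^{1/3}$ states, the error comes mainly from rounding the date. Above $T^{1/3}$ states, it comes mainly from the irregularity of the hidden clock, and additional states help much more slowly.

\subsection{Monthly models}

Fix a partition of $\TT$ into finitely many arcs, called months. A \emph{monthly model} with $N$ states is defined like an element of $\mathcal M_N$, except that the kernel used at time $t$ may depend on the month containing $u_t$. We even allow an arbitrary kernel whenever $u_{t-1}$ and $u_t$ lie in different months, so that the chain may be restarted each month.

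\begin{thm}\label{thm-month}
Assume \ref{A1} to \ref{A3} with $0\in\mathcal A$. There exist $c,C>0$ and an integer $\kappa$, which may depend on the partition, such that for $\alpha=1/T$ and integers $n\ge T\ge2\kappa N$, every monthly model with $N$ states satisfies
$$D_{1/2}(P_n\|M_n)\ge c\,n\Big(\frac1{N^2}+\frac1{\sqrt{NT}}\Big)-C.$$
\end{thm}

\begin{proof}
Take $\alpha_0=0$ in Section \ref{sec-read}. The set where $\bar g_0'>0$ is open and not empty, so $u_*$ and $\epsilon$ can be chosen with $I_3$ inside a single month. Let $\Gamma$ be the kernel of that month. For large $\kappa$, we have $1/T\in\mathcal U$ and $r/T\le\epsilon/2$.

In Section \ref{sec-lower} we may take $q=1$, so that $a=\beta=1/T$. By \eqref{eq-scales}, $L/T=2H+r/T\le\epsilon$. Hence, if $u_t\in I_1$, the phases $u_t,\dots,u_{t+L}$ all lie in $I_2$, and only the kernel $\Gamma$ is used on the window that defines $E_t$. Define the medians $\theta(z)$ from the homogeneous model with kernel $\Gamma$. The four steps then apply without change, with $\rho\ge\kappa^{-2}\big(N^{-2}+(NT)^{-1/2}\big)$.
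\end{proof}

By Corollary \ref{cor-T}, for a long period and in this range of $N$, a fixed number of months gains at most a constant factor over a single homogeneous model. The seasonal model has no approximation error and uses only $K$ states.

\section{Conclusion and future work}\label{sec-conc}

For smooth seasonal hidden Markov models with positive transitions, we found the order of the best approximation by a homogeneous model. It is governed by the accuracy of a finite-state clock, and through it by the arithmetic of the frequency. Under a bracketing condition, this also gives the order of the number of states selected by BIC. The true number of weather types enters only the constants, so in these regimes the selected number should not be read as a count of weather types. These results support quantitatively the choice of \citet{touron17} to put the season into the parameters.

Several questions are left open.
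\begin{itemize}
\item Our constants are not explicit. The results describe how the error and the selected order scale, and they do not predict a value for a given station with $T=365$. We do not know whether $\sqrt{NT}\,\mathcal K_N(1/T)$ converges when $T^{1/3}\ll N\ll T$.
\item The lower bound does not cover the range of $N$ between a small multiple of $T$ and $KT$, in which the cost falls to zero.
\item Hourly data have both a daily and a yearly cycle. With several frequencies the phase lives on a torus, and the counting in Step 2 has to be replaced.
\item A model with seasonal emissions and a constant transition matrix needs no clock, but it is in general misspecified when the true transitions are seasonal. We do not know how fast additional states repair this.
\end{itemize}

\end{document}
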